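# Optimal estimation of the baseline distribution in the Cox model with a monotone hazard and vanishing risk sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the cumulative baseline hazard in the Cox model with a monotone baseline hazard, under independent delayed entry and censoring with arbitrary distributions. We assume bounded covariates, nonsingular information for the regression parameter, and a hazard bounded away from zero and infinity on a compact interval. The probability of being at risk may vanish anywhere. We construct an estimator and a confidence interval whose accuracy, at every such hazard and sample size, is bounded by a truncated Greenwood formula. For piecewise monotone observation probabilities, a two-point lower bound matches this up to a factor depending on the number of pieces and the assumed bounds. The bounded monotone maximum likelihood estimator is within a factor $\sqrt{\log n}$ of the lower bound whenever the expected weighted risk set is piecewise monotone. That factor is really lost if the risk set vanishes linearly at an end point where the hazard has a positive derivative, and we find the exact bias. The Grenander type estimator can lose a power of $n$.

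## 1. Introduction

Maximum likelihood estimation of a monotone hazard was developed by Marshall and Proschan [16], and the limit theory under random censoring is due to Huang and Wellner [9]. Lopuhaä and Nane [15] carried this theory over to the Cox model. They considered the nonparametric maximum likelihood estimator (NPMLE) and a Grenander type estimator built on the Breslow estimator, and showed that the two are asymptotically equivalent at an interior point. Later work includes global errors [5] and a general pointwise theory [20]. For the *cumulative* hazard, and hence for survival probabilities, the classical conclusion is that monotonicity brings no first order gain; see Kiefer and Wolfowitz [11] and Wang [19].

The equivalence in [15] concerns times at which a positive fraction of the sample is at risk. Under uniform censoring this fraction tends to zero at the end of follow-up. Under delayed entry it may vanish at the origin or between two cohorts, and this affects the survival curve at all later times. The root-$n$ theory of Woodroofe [21] requires a finite Greenwood integral. That condition already fails if the hazard is positive at zero and the entry time has a bounded density there.

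Lai and Ying [14] stabilize the product-limit estimator by discarding small risk sets. Tsai [18] derived the NPMLE of an increasing hazard from truncated and censored data, and Pan and Chappell [17] recommended monotone hazards as a remedy for the instability. We know of no result that determines how much this remedy can achieve, or whether the NPMLE achieves it.

We answer both questions for bounded covariates and hazards bounded away from zero and infinity. The accuracy with which $\int_x^y\lambda_0$ can be estimated is the solution $\sigma_n$ of

$$\sigma_n^2=\int_x^y\min\Big\{\frac1{1+n\Phi(t)},\ \sigma_n\delta_n(t)\Big\}\,dt ,$$

where $n\Phi(t)$ is the expected weighted number at risk and $\delta_n(t)$ is the local rate for estimating $\lambda_0(t)$. A corrected NPMLE, which has no smoothing parameter, attains $\sigma_n$ for every entry and censoring distribution. A matching lower bound holds at each individual hazard if the probability of being under observation has a bounded number of monotone pieces. This includes every right censoring model.

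Neither estimator of [15] is always optimal. In the two standard situations above, the NPMLE of a smooth strictly increasing hazard yields a cumulative hazard with bias of order $n^{-1/2}\log n$, and so has efficiency zero relative to the Breslow estimator. When the risk set vanishes faster than linearly at an interior point, the NPMLE beats the Breslow and Grenander type estimators by a power of $n$.

Several ingredients have earlier sources. Our benchmark is the modulus of Donoho and Liu [4], in the local form of Cai and Low [2]. The closest result is that of Cai, Low and Xia [3], who attain this benchmark for the value at a point of a monotone Gaussian regression function. Our correction is a one-step estimator with truncated inverse weights, a device familiar from problems with limited overlap [8, 10]. The question whether monotonicity matters when a variance integral diverges was suggested by Wicksell's problem [7].

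Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 gives local bounds for the NPMLE. Section 5 constructs least favorable perturbations, Section 6 treats the corrected estimator, and Section 7 derives the limit behavior.

## 2. Definitions and assumptions

Time runs over $[0,1]$. A sampled subject has entry time $L$, censoring time $C$ and covariate $Z\in\mathbb R^p$, where $0\le L\le C\le1$. The law $Q$ of $(L,C,Z)$ among sampled subjects is unknown. Given $(L,C,Z)$, the event time $X>L$ has hazard $\lambda_0(t)e^{\beta_0'Z}$ for $t>L$. We observe $n\ge2$ independent copies of $(L,T,\Delta,Z)$, with $T=X\wedge C$ and $\Delta=1\{X\le C\}$. Ordinary right censoring is the case $L=0$. Put

$$Y(t)=1\{L<t\le T\},\qquad \Phi(t)=E\big[Y(t)e^{\beta_0'Z}\big],\qquad G(t)=Q(L<t\le C).$$

For a constant $K\ge1$ we use the following conditions.

**(A1)** $|Z|\le K$, $|\beta_0|\le K$, and $\lambda_0$ is nondecreasing with $1/K\le\lambda_0\le K$.

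**(A2)** For every unit vector $a\in\mathbb R^p$,
$$\int_0^1\min_{m\in\mathbb R}E\big[Y(t)e^{\beta_0'Z}(a'Z-m)^2\big]\lambda_0(t)\,dt\ge1/K .$$

Condition (A2) bounds the information for $\beta_0$ from below, and is void when there are no covariates. The target is $\theta_0=\int_x^y\lambda_0$, for given $0\le x<y\le1$. It determines the probability $\exp(-e^{\beta_0'z}\theta_0)$ of surviving from $x$ to $y$.

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Outside Theorems 4 and 5 and their proofs, constants in $\lesssim$ and $\asymp$ depend only on $K$, $p$ and $q$. Note that $\Phi$ has bounded variation, and that $\Phi\asymp G$ under (A1).

### 2.1 The maximum likelihood and Grenander type estimators

Let $\hat\beta$ maximize the partial likelihood over $|\beta|\le K$, and let $R(\beta,t)=\sum_iY_i(t)e^{\beta'Z_i}$. Let $N$ be the counting measure of the observed events. Define measures

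$$dW=R(\beta_0,t)\,dt,\qquad d\hat W=R(\hat\beta,t)\,dt,\qquad dw=n\Phi(t)\,dt,\qquad dM=dN-\lambda_0\,dW .$$

The process $t\mapsto M[0,t]$ is a martingale.

The NPMLE $\hat\lambda$ is any step function that maximizes
$$\int\log\lambda\,dN-\int\lambda\,d\hat W$$
over nondecreasing $\lambda:[0,1]\to[0,2K]$, chosen measurably. It exists by compactness, because for given values at the event times the smallest monotone extension is best. For $L=0$ this is the bounded version of the estimator in [15]. Some upper bound is needed, since the likelihood does not limit $\lambda$ after the last observation. Put $\hat\theta_n=\int_x^y\hat\lambda$.

**Lemma 1.** *Let $I=\{\hat\lambda\ge a\}\cap D$, where $a>0$ and $D$ is an initial segment of $[0,1]$. Then $N(I)\ge\int_I\hat\lambda\,d\hat W$. The reverse inequality holds for $I=\{\hat\lambda\le a\}\cap D$, where $a<2K$ and $D$ is a final segment.*

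*Proof.* Multiply $\hat\lambda$ on $I$ by $1-\varepsilon$ in the first case and by $1+\varepsilon$ in the second. As $\hat\lambda$ takes finitely many values, the constraints still hold for small $\varepsilon>0$. Differentiate the loglikelihood at $\varepsilon=0$. ∎

The Breslow estimator is $\Lambda_n(t)=\int_{[0,t]}R(\hat\beta,s)^{-1}dN(s)$. The Grenander type estimator is the slope of its greatest convex minorant on $[0,1]$. We denote the integral of this slope over $[0,1]$ by $\tilde\theta_n$. Almost surely $\tilde\theta_n=\Lambda_n(1)$.

### 2.2 Two measures of accuracy

With $0^{-1/2}=\inf\emptyset=\infty$, define

$$\begin{aligned}
\delta_n^+(t)&=1\wedge\inf_{t<u\le1}\big\{|\lambda_0(u)-\lambda_0(t)|+w(t,u)^{-1/2}\big\},\\
\delta_n^-(t)&=1\wedge\inf_{0\le s<t}\big\{|\lambda_0(t)-\lambda_0(s)|+w(s,t)^{-1/2}\big\}.
\end{aligned}\tag{1}$$

Put $\delta_n=\delta_n^+\vee\delta_n^-$ and $\psi_n=1/(1+n\Phi)$. Let $\sigma_n$ solve

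$$\sigma_n=\int_x^y\min\{\delta_n(t),\ \psi_n(t)/\sigma_n\}\,dt.\tag{2}$$

The right side is positive, continuous, nonincreasing in $\sigma_n$ and at most one. So there is a unique solution in $(0,1]$.

The local modulus is

$$\omega_n=\sup\Big\{\Big|\int_x^y(\mu-\lambda_0)\Big| :\ \mu\text{ nondecreasing},\ |\mu-\lambda_0|\le\frac1{2K},\ \int_0^1(\mu-\lambda_0)^2dw\le1\Big\}.$$

### 2.3 A corrected estimator

Compute $\hat\beta$, $\hat\lambda$, $\hat W$ and $R$ from the first $\lfloor n/2\rfloor$ subjects. Define $\hat\delta$ as in Section 2.2, with $(\hat\lambda,\hat W)$ in place of $(\lambda_0,w)$. Put $\hat\psi=1/(1+R(\hat\beta,\cdot))$, and let $\hat\sigma$ solve (2) with $\hat\delta$ and $\hat\psi$.

Let $N^*$ and $R^*$ be computed from the remaining subjects, and set

$$H(t)=\min\Big\{\hat\sigma\hat\delta(t),\frac1{R^*(\hat\beta,t)}\Big\},\qquad
\bar\theta_n=\int_x^y\big[1-H(t)R^*(\hat\beta,t)\big]\hat\lambda(t)\,dt+\int_x^yH\,dN^* .$$

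Thus $\bar\theta_n$ uses Breslow increments where the risk set is large enough, and moves toward the NPMLE elsewhere.

## 3. Main results

The first three theorems are nonasymptotic. In each of them, $c$ depends only on $K$ and $p$.

**Theorem 1.** *Assume (A1) and (A2). Then*
$$E(\bar\theta_n-\theta_0)^2\le c\,\sigma_n^2,\qquad E\hat\sigma\le c\,\sigma_n,\qquad E\big[(\bar\theta_n-\theta_0)^2/\hat\sigma^2\big]\le c .$$
*In particular, $\bar\theta_n\pm(c/\alpha)^{1/2}\hat\sigma$ covers $\theta_0$ with probability at least $1-\alpha$.*

The next theorem gives the converse.

**Theorem 2.** *Assume (A1).*

*(i) There is a nondecreasing hazard $\mu$ with $|\mu-\lambda_0|\le1/(2K)$ such that the following holds, even if $Q$ and $\beta_0$ are known. Every estimator of the integrated hazard over $[x,y]$ has mean absolute error at least $\omega_n/c$ under $\lambda_0$ or under $\mu$. Every confidence interval with coverage at least $3/4$ under both hazards has expected length at least $\omega_n/c$ under $\lambda_0$.*

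*(ii) We always have $\omega_n\le3\sigma_n$. If $(x,y)$ is a union of $k$ intervals on each of which $G$ is monotone, then $\sigma_n\le c\sqrt k\,\omega_n$.*

Under right censoring $k=1$ for every censoring distribution, discrete ones included. Under delayed entry $k\le2$ if $G$ is unimodal. Neither continuity of $\lambda_0$ nor identifiability of $\theta_0$ is required. For confidence intervals the bound holds at $\lambda_0$ itself, so superefficiency is excluded.

**Theorem 3.** *Assume (A1) and (A2), and let $V_n$ be the total variation of $\log(1+n\Phi)$ on $(x,y)$. Then*
$$E(\hat\theta_n-\theta_0)^2\le c\,(1+V_n)\,\omega_n^2 .$$

Hence the NPMLE is optimal up to a constant where $\Phi$ is bounded away from zero. If $\Phi$ has $k$ monotone pieces, it loses at most a factor of order $\sqrt{k\log n}$. The next theorem shows that the logarithm cannot be removed. From here on the model does not depend on $n$.

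**Theorem 4.** *Assume (A1) and (A2). Let $[x,y]=[0,1]$ and $t_*\in\{0,1\}$. Suppose that $\Phi$ and $\lambda_0$ are continuously differentiable in a one-sided neighborhood of $t_*$, with $\Phi(t_*)=0$, $\Phi'(t_*)\ne0$ and $\lambda_0'(t_*)>0$. Suppose also that on $(0,1)$, $\Phi$ is bounded away from zero outside every neighborhood of $t_*$. Put $v^2=\lambda_0(t_*)/|\Phi'(t_*)|$. Then $\sigma_n\asymp\omega_n\asymp\sqrt{\log n/n}$, and*

$$\frac{\sqrt n}{\log n}(\hat\theta_n-\theta_0)\xrightarrow{p}(2t_*-1)\frac{v}{3\sqrt\pi},\qquad
\sqrt{\frac n{\log n}}\,(\tilde\theta_n-\theta_0)\xrightarrow{d}\mathcal N\Big(0,\frac{v^2}2\Big).$$

The case $t_*=0$ arises when entry times have a positive density at zero. The case $t_*=1$ arises under uniform censoring, in the model of [15] itself. The second limit is a routine central limit theorem, included for comparison.

The bias comes from the known boundary behavior of monotone estimators [13, 22]. With a linearly vanishing risk set, each of about $\log n$ time scales contributes the same amount, with the same sign.

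At an interior zero of higher order, the ranking of the two estimators is reversed.

**Theorem 5.** *Assume (A1) and (A2), let $[x,y]=[0,1]$, and let $\lambda_0$ be Lipschitz. Suppose that $\Phi(t)\asymp|t-\frac12|^\gamma$ on $(0,1)$ for some $\gamma>1$, and that $\Phi$ is monotone on each side of $\frac12$ near that point. Then $\hat\theta_n$ and $\bar\theta_n$ have root mean squared error $O(n^{-2/(\gamma+3)})$. In contrast, for some $\varepsilon>0$,*
$$\liminf_{n\to\infty}P\big(|\tilde\theta_n-\theta_0|>\varepsilon n^{-1/(\gamma+1)}\big)>0 .$$

For example, when $\gamma=2$ the rates are $n^{-2/5}$ and $n^{-1/3}$.

*Remark.* Theorems 1–3 also hold for nonincreasing hazards, with the constraints on $\hat\lambda$ and $\mu$ reversed. The martingale property enters only through Lemmas 2 and 3 and the variance of $\int H\,dN^*$, none of which uses monotonicity. The other steps can be reflected in time. We have not computed the constants $c$.

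## 4. Local bounds for the maximum likelihood estimator

We drop the index $n$ from $\delta^\pm,\delta,\psi,\sigma,\omega$. In this section (A1) and (A2) are in force, and $q\ge2$ is arbitrary.

If $S$ is a sum of independent, uniformly bounded, nonnegative variables, Chernoff's inequalities give

$$\|1+S\|_q\lesssim1+ES,\qquad \|(1+S)^{-1}\|_q\lesssim(1+ES)^{-1}.\tag{3}$$

This applies to $N(I)$ and $W(I)$, whose means are of order $w(I)$, and to $R(\beta_0,t)$. Since $R(\beta,t)\asymp R(\beta_0,t)$ for $|\beta|\le K$, the same bounds hold for $\hat W(I)$ and $R(\hat\beta,t)$.

**Lemma 2.** $\|\hat\beta-\beta_0\|_q\lesssim n^{-1/2}$.

*Proof.* Let $v_n(\beta,t)$ be the covariance matrix of the covariates at risk at $t$, under weights $e^{\beta'Z_i}$. By (A1), $v_n(\beta,t)\succeq c\,v_n(\beta_0,t)$ for $|\beta|\le K$, with some $c>0$. Let $U$ be the partial likelihood score at $\beta_0$, and put $\mathcal I=\int v_n(\beta_0,t)\,dN$. Taylor's formula gives
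$$|\hat\beta-\beta_0|\lesssim|U|/\lambda_{\min}(\mathcal I).$$

Both $U$ and $\int v_n(\beta_0,t)\,dM$ are martingale integrals with at most $n$ bounded jumps. By the Burkholder–Davis–Gundy (BDG) inequality, their $L_q$ norms are $O(\sqrt n)$. For a unit vector $a$,
$$a'v_n(\beta_0,t)a\;R(\beta_0,t)=\min_{|m|\le K}\sum_iY_i(t)e^{\beta_0'Z_i}(a'Z_i-m)^2 .$$
The sum is a polynomial in $(a,m)$ whose coefficients are within $O(\sqrt n)$ of their means in $L_q$. So (A2) gives $P(\lambda_{\min}(\mathcal I)<n/(2K))\lesssim n^{-q/2}$. On this event use $|\hat\beta-\beta_0|\le2K$. ∎

Let $b$ be a sufficiently large constant multiple of $|\hat\beta-\beta_0|$. For the two kinds of intervals in Lemma 1 we obtain, respectively,

$$\int_I(\hat\lambda-\lambda_0-b)\,dW\le M(I),\qquad \int_I(\lambda_0-\hat\lambda-b)\,dW\le-M(I).\tag{4}$$

The reflection $t\mapsto1-t$, $\lambda\mapsto2K-\lambda$, $M\mapsto-M$ interchanges these inequalities, and also $\delta^+$ and $\delta^-$. We use it to avoid repeating arguments.

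**Lemma 3.** *Let $J$ be an interval and $\ell=1+w(J)$. Then, with suprema over intervals $I$,*
$$\Big\|\sup_{I\subset J}|M(I)|\Big\|_q\lesssim\sqrt\ell,\qquad
\|\Psi_J\|_q\lesssim\sqrt\ell,\quad\text{where }\ \Psi_J=\sup_{I\cap J\ne\emptyset}\frac{|M(I)|}{1+W(I)/\ell}.$$

*Proof.* The first bound follows from BDG and (3).

For $j\ge0$, let $J_j$ be the largest closed subinterval of $[0,1]$ that extends $J$ by $w$-measure at most $2^j\ell$ on each side. Suppose that $I$ meets $J$ and lies in $J_{j+1}$ but not in $J_j$. Then $I$ contains a component of $J_j\setminus J$ whose $w$-measure is exactly $2^j\ell$. By the first bound, (3) and Hölder's inequality, such intervals contribute at most a constant times $(2^j\ell)^{1/2}2^{-j}$ to $\|\Psi_J\|_q$. Sum over $j$ and add the contribution of $I\subset J_0$. ∎

The next lemma adapts the usual pointwise bound for isotonic regression; compare Zhang [23].

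**Lemma 4.** *For $s<u$,*
$$\|(\hat\lambda(s)-\lambda_0(u))_+\|_q+\|(\lambda_0(s)-\hat\lambda(u))_+\|_q\lesssim(1+w(s,u))^{-1/2}.$$
*Consequently, $\|(\hat\lambda(t)-\lambda_0(t))_\pm\|_q\lesssim\delta^\pm(t)$.*

*Proof.* Put $J=[s,u]$, $\ell=1+w(J)$ and $d=\hat\lambda(s)-\lambda_0(u)-b$. If $d>0$, apply (4) to $I=\{\hat\lambda\ge\hat\lambda(s)\}\cap[0,u]$, which contains $J$. This gives $d\cdot W(I)\le M(I)$. Since $d\le2K$,
$$d\le\frac{2K+|M(I)|}{1+W(I)}\le\frac{2K+\Psi_J}{1+W(J)}+\frac{\Psi_J}{\ell}.$$
Now use (3), Lemmas 2 and 3, and $\ell\lesssim n$. The second term is bounded by reflection. The last statement follows by taking the infima in (1). ∎

For integrals there is additional cancellation, expressed by a local form of Marshall's inequality.

**Lemma 5.** *For every interval $J$,*
$$\Big\|\sup_{I\subset J}\Big|\int_I(\hat\lambda-\lambda_0)\,dW\Big|\Big\|_q\lesssim(1+w(J))^{1/2}.\tag{5}$$
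*If $\Phi>0$ on $J$ and $\log\Phi$ has total variation at most $2$ there, then*
$$\Big\|\int_J(\hat\lambda-\lambda_0)\,dt\Big\|_2\lesssim|J|\,w(J)^{-1/2}.\tag{6}$$

*Proof.* Put $\ell=1+w(J)$, and let $a$ be the smallest value of $\hat\lambda$ on $I$. Split $I$ into $I_1=I\cap\{\hat\lambda=a\}$ and $I_2=I\cap\{\hat\lambda>a\}$. The first inequality in (4) applies to $I_2$.

If $a=0$ or $W(I_1)=0$, the contribution of $I_1$ is nonpositive. Otherwise, extend $I_1$ to the left up to the start of the level set $\{\hat\lambda=a\}$, and call the result $I_0$. The function $a-\lambda_0-b$ is nonincreasing, so its $W$-average over $I_1$ is at most that over $I_0$. Applying (4) to $I_0$ gives
$$\int_{I_1}(\hat\lambda-\lambda_0-b)\,dW\le M(I_0)\frac{W(I_1)}{W(I_0)} .$$
Therefore
$$\int_I(\hat\lambda-\lambda_0)\,dW\le2\Psi_J\big(1+W(J)/\ell\big)+bW(J).$$
For the opposite sign use reflection; the level $2K$ then plays the role of the level $0$. This proves (5).

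The bound (6) is trivial if $w(J)<1$. Otherwise write
$$\int_J(\hat\lambda-\lambda_0)\,dt=\int_J\frac{\hat\lambda-\lambda_0}{n\Phi}\,dW+\int_J(\hat\lambda-\lambda_0)\Big(1-\frac{R(\beta_0,t)}{n\Phi(t)}\Big)dt.\tag{7}$$
On $J$, the supremum and the total variation of $1/(n\Phi)$ are $\lesssim|J|/w(J)$. Integration by parts and (5) bound the first term as required. The second has $L_2$ norm $\lesssim\int_J(n\Phi)^{-1/2}dt\lesssim|J|^{3/2}w(J)^{-1/2}$. ∎

## 5. Monotone perturbations

Let $\mathcal A^\pm$ be the class of functions $f:[0,1]\to[0,1]$ for which $\lambda_0\pm f$ is nondecreasing. Write $|f|_w^2=\int_0^1f^2dw$. Each class is closed under multiplication by numbers in $[0,1]$, so
$$\int_x^yf\lesssim(1+|f|_w)\,\omega,\qquad f\in\mathcal A^\pm .$$
Each class is also closed under maxima, and $|\max_jf_j|_w^2\le\sum_j|f_j|_w^2$. Treating the two classes separately, we find that for $f_1,\dots,f_m\in\mathcal A^+\cup\mathcal A^-$ with $|f_j|_w\lesssim1$,

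$$\int_x^y\max_jf_j\lesssim\sqrt m\;\omega.\tag{8}$$

**Lemma 6.** *The following statements and their reflections hold.*

*(i) If $0<\kappa\le\delta^+(t)$, then $\int_t^1(\lambda_0(t)+\kappa/2-\lambda_0)_+^2\,dw\le1$.*

*(ii) Let $J$ be an interval, $0<r\le1$ and $h=\delta^+\wedge r$. There is $f\in\mathcal A^+$ with $f=h/2$ on $J$ and $|f|_w^2\le1+\int_Jh^2dw$.*

*Proof.* If the integrand in (i) is positive at $u$, then (1) gives $w(t,u)<4/\kappa^2$. Since the integrand is at most $\kappa^2/4$, (i) follows.

The function
$$\lambda_0(t)+\delta^+(t)=\min\Big\{\lambda_0(t)+1,\ \inf_{u>t}\big[\lambda_0(u)+w(t,u)^{-1/2}\big]\Big\}$$
is nondecreasing, and hence so is $\lambda_0+h/2$. Define $f$ by
$$\lambda_0(t)+f(t)=\lambda_0(t)\vee\sup_{s\in J,\,s\le t}\big[\lambda_0(s)+h(s)/2\big].$$
Then $f\in\mathcal A^+$, $f=0$ to the left of $J$, and $f=h/2$ on $J$. To the right of $J$, apply (i) and monotone convergence. ∎

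*Proof of Theorem 2.* (i) With $Q$ and $\beta_0$ fixed, the Kullback–Leibler divergence between the laws of the sample satisfies

$$\mathrm{KL}(P_{\lambda_0},P_\mu)=\int\Big(\lambda_0\log\frac{\lambda_0}\mu-\lambda_0+\mu\Big)dw\le\int\frac{(\mu-\lambda_0)^2}{\mu}\,dw.\tag{9}$$

Take $\mu_1$ that attains at least half of the supremum defining $\omega$, and put $\mu=\lambda_0+(\mu_1-\lambda_0)/(4\sqrt K)$. Then (9) is at most $1/8$, so the total variation distance is at most $1/4$. The two targets differ by at least $\omega/(8\sqrt K)$. The bound for estimators is now Le Cam's two-point inequality. A confidence interval as in the statement contains both targets with probability at least $1/4$ under $\lambda_0$, which bounds its expected length.

(ii) Let $\mu$ be as in the definition of $\omega$. For $t<u$ we have $(\mu(t)-\lambda_0(u))_+^2\,w(t,u)\le1$. With the reflected inequality this gives $|\mu-\lambda_0|\le\delta$. So the part of $[x,y]$ where $\delta\le\psi/\sigma$ contributes at most $\sigma$ to $\int|\mu-\lambda_0|$. On the rest, $\int\psi\le\sigma^2$. As $\int(\mu-\lambda_0)^2/\psi\le2$, the Cauchy–Schwarz inequality bounds that contribution by $\sqrt2\,\sigma$. Hence $\omega\le3\sigma$.

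For the converse, put $g=c_0/(\sigma(1+nG))$, with $c_0$ chosen so that $\psi/\sigma\lesssim g\le\psi/\sigma$. Let $h=\delta\wedge g$. Since $g\,n\Phi\le1/\sigma$, equation (2) gives
$$\sigma\lesssim\int_x^yh\,dt\le\sigma,\qquad\int_x^yh^2dw\le1.$$
We may take the $k$ intervals to be disjoint. By (8), it suffices to find for each such interval $J$ at most four functions $f_j\in\mathcal A^+\cup\mathcal A^-$ with $|f_j|_w\lesssim1$ and $\int_J\max_jf_j\gtrsim\int_Jh$. By reflection, assume that $g$ is nondecreasing on $J$.

Let $t_1=\sup\{t\in J:\delta(t)\ge g(t)\}$, taken to be the left end point if the set is empty. Let $J_1$ and $J_2$ be the parts of $J$ strictly to the left and right of $t_1$. On $J_2$ we have $h=\delta^+\vee\delta^-$. Lemma 6(ii) with $r=1$ supplies two suitable functions for this part.

If $J_1$ is nonempty, choose $t\in J$ with $\kappa:=g(t)\le\delta(t)$ such that $I=J\cap[0,t]$ satisfies $\int_Ih\ge\frac12\int_{J_1}h$. On $I$ put $g_1=\rho g$, where $\rho\le1$ is the largest number with $\int_Ig_1^2dw\le1$. Then
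$$\int_Ig_1\,dt\ge\int_Ih\,dt .$$
This is clear if $\rho=1$. Otherwise it follows from $1=\int_Ig_1^2dw\le\sigma^{-1}\int_Ig_1dt$. There are two cases.

*Case $\delta^+(t)\ge\kappa$.* Let $f$ be zero to the left of $I$, equal to $g_1/2$ on $I$, and equal to $(\lambda_0(t)+g_1(t)/2-\lambda_0)_+$ on $(t,1]$. Then $f\in\mathcal A^+$, and $|f|_w^2\le2$ by Lemma 6(i).

*Case $\delta^-(t)\ge\kappa$.* Put $d=\lambda_0(t)-\lambda_0$ and
$$f=(g_1\wedge d)\,1_I\in\mathcal A^+,\qquad \tilde f=(\kappa/2-d)_+\,1_{[0,t]}\in\mathcal A^- .$$
Both have norm at most one, the second by the reflection of Lemma 6(i). On $I$ we have $f+\tilde f\ge g_1\wedge(\kappa/2)\ge g_1/2$.

In both cases the new functions capture a fixed fraction of $\int_{J_1}h$, as required. ∎

*Proof of Theorem 3.* Apart from finitely many points, $(x,y)$ is a disjoint union of $m\lesssim1+V_n$ open intervals on which $\log(1+n\Phi)$ has total variation at most one. We claim that for each such $J$ there is $r\in(0,1]$ for which $h=\delta^+\wedge r$ satisfies

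$$\int_Jh^2dw\le6,\qquad\Big\|\Big(\int_J(\hat\lambda-\lambda_0)\,dt\Big)_+\Big\|_2\lesssim\int_Jh\,dt.\tag{10}$$

Given (10), Lemma 6(ii) and (8) yield $\|(\hat\theta_n-\theta_0)_+\|_2\lesssim\sqrt m\,\omega$. The negative part follows by reflection.

If $\int_J\delta^+dw\le6$, take $r=1$ and use Lemma 4. Otherwise $n\Phi$ exceeds $6$ somewhere on $J$. Then $n\Phi>1$ throughout $J$, and $\log\Phi$ has variation at most $2$ there. In particular, $n\Phi\asymp\nu$ on $J$ for some number $\nu$. By continuity we can choose $r\in(0,1)$ with
$$r\int_Jh\,dw=1 .$$
This gives the first part of (10).

Let $J_1$ be the part of $J$ strictly to the left of $\sup\{t\in J:\delta^+(t)>r\}$, and put $w_1=w(J_1)$. On $J\setminus J_1$ we have $h=\delta^+$ almost everywhere, so Lemma 4 handles that part.

For $t\in J_1$, choose $t'>t$ in $J$ with $\delta^+(t')>r$, and consider $u>t$ in (1). If $w(t,u)\le2w_1$, the expression in braces is at least $(2w_1)^{-1/2}$. Otherwise $u>t'$ and $w(t,u)\le2w(t',u)$, so it is at least $r/\sqrt2$. Hence
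$$h\ge2^{-1/2}\min(r,w_1^{-1/2})\quad\text{on }J_1 .$$
Integrating and using $\int_Jh\,dw=1/r$ shows that $\sqrt{w_1}\le\sqrt2/r$. Now (6) gives
$$\Big\|\int_{J_1}(\hat\lambda-\lambda_0)\,dt\Big\|_2\lesssim\frac{\sqrt{w_1}}\nu\lesssim\frac1{r\nu}\asymp\int_Jh\,dt ,$$
which completes the proof of (10). ∎

## 6. Risk of the corrected estimator

The main point is that the local rate can be estimated up to a factor with bounded moments, so that adaptation costs no logarithm.

**Lemma 7.** *Under (A1) and (A2), for all $t$ and $q$,*
$$\|\hat\delta(t)/\delta(t)\|_q+\|\delta(t)/\hat\delta(t)\|_q\lesssim1 .$$

*Proof.* Replacing $n$ by $\lfloor n/2\rfloor$ changes $\delta$ by a bounded factor, so we let $w$ and $\delta$ refer to the first half of the sample. Write $d=\delta(t)$.

The first bound is trivial if $d=1$. Otherwise choose $u>t$ with $\lambda_0(u)-\lambda_0(t)+w(t,u)^{-1/2}\le2d$. Let $u'$ divide $(t,u)$ into two parts of equal $w$-measure. Then
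$$\hat\delta^+(t)\le(\hat\lambda(u')-\lambda_0(u))_++2d+(\lambda_0(t)-\hat\lambda(t))_++\big(1\wedge\hat W(t,u')^{-1/2}\big).$$
By Lemma 4 and (3), the right side has $L_q$ norm $\lesssim d$. The same holds for $\hat\delta^-(t)$.

For the second bound, let $z\ge32$ and $\ell=z/d^2$. Let $[s_1,u_1]$ be the largest interval that extends from $t$ by $w$-measure at most $\ell$ on each side. If $\hat\delta(t)<d/z$, there are $s<t<u$ with
$$\hat W(s,t)\wedge\hat W(t,u)>z^2/d^2,\qquad\hat\lambda(u)-\hat\lambda(s)<2d/z .$$
By (3), outside an event of probability $O(z^{-q})$ this forces $s<s_1$ and $u>u_1$. That is possible only if $w(s_1,t)=w(t,u_1)=\ell$.

In that case choose $s_2<t<u_2$ with $w(s_2,t)=w(t,u_2)=16/d^2\le\ell/2$. One of $\delta^\pm(t)$ equals $d$, so $\lambda_0(u_2)-\lambda_0(s_2)\ge3d/4$. It follows that
$$(\lambda_0(u_2)-\hat\lambda(u_1))_++(\hat\lambda(s_1)-\lambda_0(s_2))_+\ge d/2 .$$
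By Lemma 4, the left side has $L_q$ norm $\lesssim d/\sqrt z$. Hence $P(\hat\delta(t)<d/z)\lesssim z^{-q/2}$ for every $q$, which suffices. ∎

*Proof of Theorem 1.* Define
$$\xi=\max\Big\{\frac{\hat\delta}\delta,\ \frac\delta{\hat\delta},\ \frac{\hat\psi}\psi,\ \frac\psi{\hat\psi},\ \frac{|\hat\lambda-\lambda_0|}\delta\Big\}\ge1 .$$
By (3) and Lemmas 4 and 7, $\sup_t\|\xi(t)\|_q\lesssim1$ for every $q$. By (2), $d\pi=\sigma^{-1}\min(\delta,\psi/\sigma)\,dt$ is a probability measure on $[x,y]$. So $\zeta=\int\xi^2d\pi$ also has bounded moments of all orders.

If $\hat\sigma\ge\sigma$, the equation for $\hat\sigma$ gives $\hat\sigma\le\sigma\int\xi\,d\pi$. If $\hat\sigma\le\sigma$, it gives $\hat\sigma\ge\sigma\int\xi^{-1}d\pi$. With $\kappa=\hat\sigma\hat\delta\le1$, Jensen's inequality then yields

$$\frac\sigma\zeta\le\hat\sigma\le\zeta\sigma,\qquad\frac{\sigma\delta}{\zeta\xi}\le\kappa\le\zeta\xi\sigma\delta.\tag{11}$$

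Let $M^*$ be the martingale of the second half of the sample. Then
$$\bar\theta_n-\theta_0=\int_x^y\big(1-\kappa R^*(\hat\beta,t)\big)_+(\hat\lambda-\lambda_0)\,dt+\int_x^yH\,dM^*+\int_x^yH\lambda_0\big[R^*(\beta_0,t)-R^*(\hat\beta,t)\big]dt .$$
We bound the three terms conditionally on the first half.

For the first term, note that $(1-\kappa R^*)_+\le\min\{1,\,2/(\kappa(1+R^*))\}$. By (3), (11) and Minkowski's inequality, its conditional $L_2$ norm is
$$\lesssim\int_x^y\xi\delta\min(1,\psi/\kappa)\,dt\le\zeta\sigma\int\xi^2d\pi=\zeta^2\sigma .$$

In the second term $H$ is predictable, $HR^*(\beta_0,\cdot)\lesssim1$, and $H\le\min\{\kappa,\,2/(1+R^*(\hat\beta,\cdot))\}$. So its conditional second moment is
$$\lesssim\int_x^y\min(\kappa,\psi)\,dt\le\zeta^2\sigma^2 .$$

The third term is $\lesssim(y-x)|\hat\beta-\beta_0|$ in absolute value. Since $\delta\gtrsim n^{-1/2}$ and $\psi\gtrsim n^{-1}$, equation (2) implies $\sigma\gtrsim(y-x)n^{-1/2}$.

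Altogether, the conditional mean squared error is $\lesssim\sigma^2(\zeta^4+n|\hat\beta-\beta_0|^2)$. The three assertions follow from (11) and Lemma 2, and the coverage statement from Markov's inequality. ∎

## 7. Limit behavior

In this section constants may depend on the fixed model. Let $B_n=\int R(\beta_0,t)^{-1}dN$. Then $EB_n\le K$, so Lemma 2 gives $\tilde\theta_n=B_n+O_p(n^{-1/2})$. Writing $R=R(\beta_0,\cdot)$, we have

$$B_n-\theta_0=\int\frac{1\{R>0\}}R\,dM-\int1\{R=0\}\lambda_0\,dt,\tag{12}$$

and $P(R(t)=0)\le e^{-cn\Phi(t)}$ for some $c>0$.

*Proof of Theorem 4.* We treat $t_*=0$, and indicate the changes for $t_*=1$ at the end. Put
$$s_1=n^{-1/2}\log n,\qquad s_2=n^{-1/4}/\log n,\qquad s_3=n^{-1/4}\log n .$$
Fix $t_0>0$ such that $\Phi'$ and $\lambda_0'$ are continuous and positive on $[0,t_0]$.

*Step 1: negligible ranges.* The interval $[0,n^{-1/2}]$ contributes $O(n^{-1/2})$ to $\hat\theta_n-\theta_0$. By (6), the contribution of $[t_0,1]$, and that of any subinterval of $[t,2t]$ with $t$ small, has $L_2$ norm $O(n^{-1/2})$. Hence $[0,s_1]$, $[s_2,s_3]$ and $[t_0,1]$ together contribute $O_p(n^{-1/2}\log\log n)$.

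*Step 2: the range $[s_3,t_0]$.* Define the signed measure $dD=\hat\lambda\,d\hat W-dN$. By Lemma 1, it gives mass zero to each level set of $\hat\lambda$ with value in $(0,2K)$. By Lemmas 2, 3 and 5,
$$\Big\|\sup_{I\subset J}|D(I)|\Big\|_4\lesssim(1+w(J))^{1/2}.$$

Fix $\eta\in(0,\frac12)$. Let $A_t$ be the event that $\hat\lambda(\eta t)>0$ and $\hat\lambda(t-\eta t)<\hat\lambda(t)$. Apply Lemma 4 to $[0,\eta t]$ and to the outer thirds of $[t-\eta t,t]$. Over the middle third, $\lambda_0$ increases by an amount of order $\eta t$. Therefore
$$P(A_t^c)\lesssim(n\eta^2t^2)^{-1}+(n\eta^3t^4)^{-1}\to0,$$
uniformly for $t\in[s_3,t_0]$.

On $A_t$, the value $D[0,t]$ is the sum of the masses of a subinterval of $[0,\eta t]$ and a subinterval of $[t-\eta t,t]$. So
$$\|D[0,t]\|_2\lesssim1+\sqrt n\,t\big(\sqrt\eta+P(A_t^c)^{1/4}\big).$$
As $\eta$ is arbitrary, $\|D[0,t]\|_2=o(\sqrt n\,t)$ uniformly on this range. By (7),
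$$\int_{s_3}^{t_0}(\hat\lambda-\lambda_0)\,dt=\int_{s_3}^{t_0}\frac{dD}{n\Phi}+\int_{s_3}^{t_0}\frac{dM}{n\Phi}+O_p(n^{-1/2}).$$
Since $|(1/\Phi)'(t)|\lesssim t^{-2}$, integration by parts shows that the first term is $o_p(n^{-1/2}\log n)$. The second has variance $O(n^{-1}\log n)$.

*Step 3: local limits on $[s_1,s_2]$.* Put
$$X_n(t)=\big(w(0,t)/\lambda_0(0)\big)^{1/2}\big(\hat\lambda(t)-\lambda_0(t)\big).$$
On this range $\delta(t)\lesssim w(0,t)^{-1/2}$. By Lemma 4, each moment of $X_n(t)$ is uniformly bounded.

Take any $t_n\in[s_1,s_2]$ and $a>0$. Put $w_n=w(0,t_n)$ and $a_n=\lambda_0(t_n)-a(\lambda_0(0)/w_n)^{1/2}$. By Lemma 1, the segment $\{\hat\lambda\le a_n\}$ minimizes $N-a_n\hat W$ among initial segments. Parametrize $[0,t]$ by $u=w(0,t)/w_n$. We have $w_n\to\infty$, $t_n\sqrt{w_n}\to0$ and $w_n/n\to0$. Rebolledo's martingale central limit theorem [1, Theorem II.5.1] and Lemma 2 therefore give
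$$\frac{N[0,t]-a_n\hat W[0,t]}{(\lambda_0(0)w_n)^{1/2}}\xrightarrow{d}\mathbb B(u)+au$$
uniformly on compact sets, where $\mathbb B$ is standard Brownian motion.

By Lemma 4, the probability that the minimizer exceeds $u$ has upper limit $\lesssim1/(a^2u)$. So the minimizers are tight. By the argmax theorem [12, Theorem 2.7] and Brownian scaling, they converge in law to $\tau/a^2$, where
$$\tau=\operatorname*{argmin}_{u\ge0}\{\mathbb B(u)+u\}.$$
It follows that $P(X_n(t_n)\le-a)\to P(\tau>a^2)$, that is, $X_n(t_n)\xrightarrow{d}-\sqrt\tau$.

The classical Laplace transform of $\tau$ is $Ee^{-r^2\tau/2}=2/(1+\sqrt{1+r^2})$; see [6]. Hence
$$E\sqrt\tau=\sqrt{\frac2\pi}\int_0^\infty\frac{1-Ee^{-r^2\tau/2}}{r^2}\,dr=\sqrt{\frac2\pi}\int_0^\infty\frac{dr}{(1+\sqrt{1+r^2})^2}=\frac23\sqrt{\frac2\pi}.$$

Now let $t_n'\in[s_1,s_2]$ with $t_n'/t_n\to\infty$. A linear combination of values of the two rescaled martingales has the form $\int f_n\,dM$, with $f_n$ deterministic and $\sup|f_n|\to0$. In its predictable variation, the cross terms between the two scales are $O_p(t_n/t_n')$. The two processes thus converge jointly to independent Brownian motions. So $X_n(t_n)$ and $X_n(t_n')$ are asymptotically independent.

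*Step 4: summing the scales.* By Step 3 and uniform integrability, $EX_n(t)\to-E\sqrt\tau$ uniformly on $[s_1,s_2]$. Likewise $\mathrm{cov}(X_n(t),X_n(t'))\to0$ uniformly for $t'/t\ge\log n$. Under the normalized measure $dt/t$, the pairs within a factor $\log n$ of each other have vanishing mass. Moreover $w(0,t)\sim n\Phi'(0)t^2/2$ and $\log(s_2/s_1)\sim\frac14\log n$. By Chebyshev's inequality,
$$\frac{\sqrt n}{\log n}\int_{s_1}^{s_2}(\hat\lambda-\lambda_0)\,dt\xrightarrow{p}-\sqrt2\,v\cdot\frac14\cdot\frac23\sqrt{\frac2\pi}=-\frac v{3\sqrt\pi}.$$
Together with Steps 1 and 2, this proves the first limit.

*Step 5: the remaining assertions.* The interval $[0,n^{-1/2}]$ contributes $O_p(n^{-1/2})$ to $B_n-\theta_0$, and the last term in (12) is $O_p(n^{-1})$. On $[n^{-1/2},1]$, replace $1/R$ by $1/(n\Phi)$. The resulting error has variance $\lesssim\int_{n^{-1/2}}^1(n\Phi)^{-2}dt=o(n^{-1})$. What remains is a sum of independent centered variables bounded by $O(n^{-1/2})$, with total variance
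$$\int_{n^{-1/2}}^1\frac{\lambda_0}{n\Phi}\,dt\sim\frac{v^2\log n}{2n}.$$
Lindeberg's theorem gives the second limit.

From (2), $\sigma^2\le\sigma n^{-1/2}+O(n^{-1}\log n)$, so $\omega\le3\sigma\lesssim\sqrt{\log n/n}$. Since $V_n\lesssim\log n$, Theorem 3 and the first limit give $\omega\gtrsim\sqrt{\log n/n}$.

For $t_*=1$, apply the reflection described after (4), which changes the sign of the bias. In Step 3, Rebolledo's theorem is applied in forward time on each compact rescaled window ending at $1$. The reversed increments of the limit again form a Brownian motion. The other steps do not depend on the direction of time. ∎

*Proof of Theorem 5.* Let $\rho=n^{-1/(\gamma+3)}$. Taking windows of length $\rho$ in (1) shows that $\delta(t)\lesssim\rho$ for $|t-\frac12|\le\rho$. By (2),
$$\sigma^2\lesssim\sigma\rho^2+\rho^{1-\gamma}/n=\sigma\rho^2+\rho^4 .$$
So $\sigma\lesssim\rho^2$, and Theorem 1 gives the bound for $\bar\theta_n$.

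For $\hat\theta_n$, the range $|t-\frac12|\le\rho$ contributes $O(\rho^2)$ in $L_2$ by Lemma 4. By (6), a range $r\le|t-\frac12|\le2r$ contributes $O(n^{-1/2}r^{(1-\gamma)/2})$. Summing over $r=2^j\rho$ gives $O(\rho^2)$.

For $\tilde\theta_n$, put $s=n^{-1/(\gamma+1)}$ and $J=[\frac12-s,\frac12+s]$. Since $n^{-1/2}=o(s)$, it suffices to show that $(B_n-\theta_0)/s$ does not tend to zero in probability along any subsequence. Suppose that it does.

Consider the auxiliary hazard $\mu=\lambda_0+1_J$, which need not be monotone. Its at-risk function is still of order $G$. By (9) with the two hazards interchanged, $\mathrm{KL}(P_\mu,P_{\lambda_0})=O(1)$. So $P_\mu$ is contiguous to $P_{\lambda_0}$, and along the subsequence

$$s^{-1}\Big(B_n-\int_0^1\mu\Big)\to-2\quad\text{in }P_\mu\text{-probability}.\tag{13}$$

Now apply (12) under $\mu$. Its last term has $L_1$ norm $O(n^{-1/\gamma})=o(s)$. The martingale integral over the complement of $J$ has variance $O(s^{1-\gamma}/n)=O(s^2)$. For $1<r<1+1/\gamma$, BDG and (3) bound the $r$th absolute moment of the martingale integral over $J$ by a constant times
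$$E\int_JR^{-r}dN\lesssim\int_J\big(n|t-\tfrac12|^\gamma\big)^{1-r}dt\lesssim s^r .$$
Thus the variables in (13) are uniformly integrable and their means tend to zero. This contradicts (13). ∎

## References

1. Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.
2. Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.
3. Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.
4. Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.
5. Durot, C. and Musta, E. (2019). On the $L_p$ error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.
6. Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11, 1016–1027.
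7. Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* 23, 1518–1542.
8. Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.
9. Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* 22, 3–33.
10. Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.
11. Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34, 73–85.
12. Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.
13. Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* 34, 742–768.
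14. Lai, T. L. and Ying, Z. (1991). Estimating a distribution function with truncated and censored data. *Ann. Statist.* 19, 417–442.
15. Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Statist.* 40, 619–646. arXiv:1110.2345.
16. Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* 36, 69–77.
17. Pan, W. and Chappell, R. (1998). Estimating survival curves with left-truncated and interval-censored data under monotone hazards. *Biometrics* 54, 1053–1060.
18. Tsai, W.-Y. (1988). Estimation of the survival function with increasing failure rate based on left truncated and right censored data. *Biometrika* 75, 319–324.
19. Wang, J.-L. (1986). Asymptotically minimax estimators for distributions with increasing failure rate. *Ann. Statist.* 14, 1113–1131.
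20. Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* 48, 1001–1024.
21. Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* 13, 163–177.
22. Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3, 501–515.
23. Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30, 528–555.
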